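# Three Voters Suffice: Between Individual and Collective Justified Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Justified representation axioms for approval ballots count either the winners approved by one member of a coalition (EJR, FJR) or the winners approved by any of its members (PJR, FPJR). The second measure is much weaker, since $\ell$ winners may be scattered over $\ell$ different voters. We ask how many members are really needed.

Let $S$ be any coalition and $T$ any set of candidates within its proportional share of the seats. Let $\ell$ be the average number of candidates in $T$ that a member of $S$ approves, rounded down. No cohesiveness is assumed. We prove the following.

- Under the Method of Equal Shares, **two** members of $S$ together approve at least $\ell$ winners. No rule can guarantee this with one member.
- Under Phragmén's sequential rule, **three** members of $S$ together approve at least $\ell$ winners. No rule that is committee monotone and independent of losers can guarantee this with two.
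- If all members of $S$ approve all of $T$, then **two** members suffice under Phragmén's sequential rule.

In particular, a classical committee monotone rule meets the exact target of EJR with two voters in place of one, and that of FJR with three. The positive results also hold in participatory budgeting with arbitrary costs, when utility is the number of approved winners.

## 1 Introduction

In approval-based multiwinner voting, $n$ voters name the candidates they approve, and a rule selects $k$ winners. Proportionality asks that a coalition do about as well as it could with its own share of the seats. Starting with Aziz et al. [1], this idea has been formalized in a family of *justified representation* axioms.

Kalayci, Liu, and Kempe [11] arrange these axioms along two dimensions. The first is the coalition's claim: its members may agree on $\ell$ candidates, or each may approve $\ell$ candidates from a common affordable set. The second is how the claim is honored. *Extended* and *Full Justified Representation* (EJR [1], FJR [14]) require one member who approves $\ell$ winners. *Proportional* and *Full Proportional Justified Representation* (PJR [16], FPJR [11]) only require $\ell$ winners in the union of all members' ballots. Kalayci et al. prove that priceability implies FPJR, and conclude that Phragmén's rule and the Method of Equal Shares satisfy it.

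The two ends of the second dimension are far apart. A coalition with a claim to a hundred seats can pass the collective test although no member approves more than one winner.

This gap matters most for *committee monotone* rules, which never unseat a winner when $k$ grows. Such rules are needed whenever the output is a ranking or seats are filled one at a time. Phragmén's sequential rule is the standard proportional rule of this kind, and it violates EJR [5]. Whether any committee monotone rule satisfies EJR is a long-standing question [3, 12]. The established guarantees for Phragmén's rule either pool the entire coalition [5, 7, 11] or lose a factor of two in utility [17].

We show that neither concession is needed once two or three members may pool their ballots. Write EJR$[r]$ and FJR$[r]$ for the axioms in which at most $r$ members must together approve $\ell$ winners. Then $r=1$ gives EJR and FJR, and $r=\infty$ gives PJR and FPJR.

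Our proofs also work without cohesiveness. We therefore let every coalition claim its *average* utility from any affordable set, rounded down. We call the resulting axiom *Unconditional Justified Representation*, UJR$[r]$. It implies FJR$[r]$.

Our contributions are as follows.

1. Phragmén's sequential rule satisfies UJR$[3]$, hence FJR$[3]$, and it satisfies EJR$[2]$ (Theorems 3.3 and 3.4).
2. Equal Shares satisfies UJR$[2]$, hence FJR$[2]$ (Theorem 3.7).
3. Both results for UJR are optimal. Some elections admit no UJR$[1]$ committee (Example 4.1). Among rules that are committee monotone and independent of losers, as Phragmén's rule is, none satisfies UJR$[2]$ (Theorem 4.2).
4. These guarantees do not follow from priceability or perfect representation, neither of which implies EJR$[r]$ for any fixed $r$ (Example 4.3).

The table gives the least $r$ for which each axiom can be guaranteed in committee elections. Bold entries rest on results of this paper.

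| | EJR$[r]$ | FJR$[r]$ | UJR$[r]$ |
|---|---|---|---|
| Best rule | 1 | 1 | **2** |
| Equal Shares | 1 | **2** | **2** |
| Best committee monotone rule independent of losers | **at most 2** | **at most 3** | **3** |
| Phragmén's sequential rule | **2** | **2 or 3** | **3** |

The main idea is to follow a random pair of voters through Phragmén's process. The smaller of their two balances is the time since either of them last gained a winner. Conditioned on the pair gaining a given winner, this minimum is in expectation at most the average balance, whoever approves that winner. So a pair accumulates winners at the full proportional rate, even when no individual does.

### Related Work

#### Full Justified Representation and the Core

For a fixed committee size, FJR can now be achieved in polynomial time, by results of Frank and Peters, of Ai, and of Teh; see the account in [19]. Becker, Greger, and Peters [4] show that core-stable committees exist and can be computed efficiently. Neoh and Teh [13] obtain FJR up to one project for additive utilities. These results do not provide committees that are nested across sizes. Gölz and Yaghoubizade [9] show that EJR+ implies FJR within a factor of two. We keep the utility target exact and vary the number of voters instead.

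#### Committee Monotonicity

Skowron et al. [18] initiated the study of proportional rankings. Phragmén's sequential rule satisfies PJR [5] and PJR+ [7], and Skowron [17] proves that its proportionality degree is at least $(\ell-1)/2$. Together with [11], these are the closest predecessors of our work, and Theorem 3.4 implies all three guarantees.

EJR is compatible with committee monotonicity when candidates can be elected repeatedly [6]. Becker and Frank [3] prove conflicts between committee monotonicity, proportionality, and efficiency. Baharav, de Raaij, and Totschnig [2] rule out EJR for a class of sequential rules under non-binary utilities. Dong and Peters [8] study independence of losers as a property of proportionality axioms.

## 2 Preliminaries

An election has a set $V$ of $n$ voters, a finite set $C$ of candidates, and a ballot $A_v\subseteq C$ for each voter $v$. We write $N_c$ for the set of voters who approve $c$. A *coalition* is a nonempty set of voters.

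Each candidate has a cost $\operatorname{cost}(c)>0$, and costs of sets are additive. Given a budget $k>0$, an outcome is a set $W\subseteq C$ with $\operatorname{cost}(W)\le k$. In a *committee election*, all costs are $1$, the budget $k\le |C|$ is an integer, and a rule returns one committee of size $k$.

### 2.1 Axioms

A set $T\subseteq C$ is *affordable* for a coalition $S$ if $\operatorname{cost}(T)\le |S|\,k/n$. For a fixed outcome $W$, the *collective utility* of a set $Q$ of voters is

$$u(Q)=\Big|W\cap\bigcup_{v\in Q}A_v\Big|.$$

The utility of a voter $v$ is $u(\{v\})$.

A rule for committee elections is *committee monotone* if its committee for size $k$ is always contained in its committee for size $k+1$. It is *independent of losers* if deleting unelected candidates from the election never changes the committee.

A committee provides *perfect representation* [16] if the voters can be split into $k$ groups of equal size, each unanimously approving a different winner. Such a committee is priceable in the sense of [15] and satisfies FPJR [11].

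### 2.2 Rules

#### Phragmén's Sequential Rule

We use the continuous formulation [10, 17]. Every voter starts with balance $0$ and earns money at rate $1$. As soon as the supporters of an unelected candidate $c$ together hold $\operatorname{cost}(c)$, that candidate is bought and their balances are reset to $0$. Simultaneously affordable candidates are handled one at a time, with balances updated after each purchase.

This process orders all approved candidates, and candidates approved by nobody are placed last. The outcome is the longest prefix of cost at most $k$.

Our representation guarantees hold for every way of breaking ties. With a fixed tie-breaking order, the rule is committee monotone and independent of losers. It runs in polynomial time [5].

#### The Method of Equal Shares

In Equal Shares [14, 15], every voter starts with balance $b_v=k/n$. The *rate* of an unelected candidate $c$ is the least $\rho$ with

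$$\sum_{v\in N_c}\min(b_v,\rho)\ge\operatorname{cost}(c),$$

and is infinite if there is no such $\rho$. Each round buys a candidate of minimum finite rate $\rho$ and charges each of its supporters $\min(b_v,\rho)$. The rule stops when all rates are infinite.

Balances only decrease, so the rates of successive purchases are nondecreasing. Any unused budget may be spent arbitrarily, since adding winners preserves all our guarantees.

## 3 Representation by Few Voters

We first define the three families of axioms.

**Definition 3.1.** Let $r\in\{1,2,\dots\}\cup\{\infty\}$, and let $u_r(S)=\max\{u(Q): Q\subseteq S,\ |Q|\le r\}$. An outcome satisfies the respective axiom if, for every coalition $S$ and every set $T$ affordable for $S$:

- **EJR$[r]$:** $\ u_r(S)\ge\big|T\cap\bigcap_{v\in S}A_v\big|$.
- **FJR$[r]$:** $\ u_r(S)\ge\min_{v\in S}|A_v\cap T|$.
- **UJR$[r]$:** $\ u_r(S)\ge\Big\lfloor\frac1{|S|}\sum_{v\in S}|A_v\cap T|\Big\rfloor$.

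UJR$[r]$ implies FJR$[r]$, which implies EJR$[r]$, and each axiom weakens as $r$ grows. In committee elections, EJR$[1]$, EJR$[\infty]$, FJR$[1]$, and FJR$[\infty]$ are exactly EJR, PJR, FJR, and FPJR.

The following inequality drives our analysis of Phragmén's rule.

**Lemma 3.2.** *Let $w,w'$ be independent, identically distributed random voters. Let $(x_v)_{v\in V}$ be real numbers with $\mathbb E[x_w]\le\mu$. Let $R\subseteq V$ and $p=\Pr[w\in R]$, and put*

$$F=\mathbb E\big[\min(x_w,x_{w'})\cdot\mathbf 1\{w\in R\text{ or }w'\in R\}\big].$$

*Then*

*(a) $F\le\mu\,(2p-p^2)=\mu\cdot\Pr[w\in R\text{ or }w'\in R]$, and*

*(b) $F\le\mathbb E[x_w\mathbf 1\{w\in R\}]+\mu\,p(1-p)$.*

*Proof.* Let $X=\mathbb E[x_w\mathbf 1\{w\in R\}]$ and $Y=\mathbb E[x_w\mathbf 1\{w\notin R\}]$, so that $X+Y\le\mu$. Fix $\lambda\in[0,1]$.

If both voters lie in $R$, bound the minimum by $x_w$. If exactly one does, bound it by $\lambda$ times that voter's value plus $1-\lambda$ times the other's. By independence,

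$$F\le pX+2\lambda(1-p)X+2(1-\lambda)pY.$$

For $\lambda=p/2$, the right side equals $(2p-p^2)(X+Y)$. For $\lambda=(1+p)/2$, it equals $X+p(1-p)(X+Y)$. ∎

### 3.1 Phragmén's Rule Satisfies UJR[3] and EJR[2]

Our main theorem covers all coalitions at once.

**Theorem 3.3.** *For arbitrary costs, Phragmén's sequential rule satisfies UJR$[3]$, and hence FJR$[3]$.*

For cohesive coalitions, a uniformly random pair is enough.

**Theorem 3.4.** *Let $W$ be the outcome of Phragmén's sequential rule. Let $w,w'$ be drawn independently and uniformly from a coalition $S$.*

*(a) For arbitrary costs and every $T$ affordable for $S$,*

$$\mathbb E\,u(\{w,w'\})>\frac1{|S|}\sum_{v\in S}|A_v\cap T\cap W|+\min_{v\in S}|(A_v\cap T)\setminus W|-1.$$

*In particular, the rule satisfies EJR$[2]$.*

*(b) In a committee election, if all members of $S$ approve a common unelected candidate, then*

$$\mathbb E\,u(\{w,w'\})\ge\frac{(k+1)|S|}{n}-1.$$

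We set up notation for both proofs. If $W$ contains every approved candidate, both theorems are immediate, so assume it does not.

Let $c_1,\dots,c_q$ be the winners in order of purchase, and let $c_{q+1}$ be the next candidate the process would buy. Let $\tau_1\le\dots\le\tau_{q+1}$ be the purchase times, and put $\tau_0=0$ and $\tau^*=\tau_{q+1}$. Write $b_v^i$ for the balance of $v$ immediately before purchase $i$.

The money earned by time $\tau^*$ covers all $q+1$ purchases, so

$$n\tau^*\ge\operatorname{cost}(W)+\operatorname{cost}(c_{q+1})>k.\tag{1}$$

Time does not advance while an unelected candidate can be bought. Hence, for every $i\le q+1$,

$$\sum_{v\in N_{c_i}}b_v^i=\operatorname{cost}(c_i),\qquad\sum_{v\in N_c}b_v^i\le\operatorname{cost}(c)\quad\text{for all }c\notin W.\tag{2}$$

Finally, put $R_i=N_{c_i}$ for $i\le q$, and $R_{q+1}=V$.

**Lemma 3.5.** *For every nonempty set $Q$ of voters,*

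$$\tau^*=\sum_{i=1}^{q+1}\mathbf 1\{Q\cap R_i\ne\emptyset\}\cdot\min_{v\in Q}b_v^i.$$

*Proof.* The balance $b_v^i$ equals $\tau_i-\tau_j$, where $j<i$ is the last index with $v\in R_j$, or $j=0$ if there is none. The times are nondecreasing, so $\min_{v\in Q}b_v^i=\tau_i-\tau_j$, where now $j<i$ is the last index with $Q\cap R_j\neq\emptyset$, or $0$. The sum therefore telescopes, and it ends at $\tau^*$ because $R_{q+1}=V$. ∎

As in the proof that priceability implies FPJR [11], we treat the elected and unelected parts of $T$ separately. One voter accounts for the elected part, and a random pair accounts for the remaining time.

*Proof of Theorem 3.3.* Let $T$ be affordable for $S$. Define

$$O=T\cap W,\qquad o_v=|A_v\cap O|,\qquad d_v=|(A_v\cap T)\setminus W|,\qquad D=\sum_{v\in S}d_v.$$

If $D=0$, every $v\in S$ has utility at least $|A_v\cap T|$, and one voter suffices. So assume $D>0$, and let $\mu=\operatorname{cost}(T\setminus W)/D>0$.

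Draw $w,w'$ independently from $S$, choosing each $v$ with probability $d_v/D$. By (2), for every $i\le q+1$,

$$\mathbb E[b_w^i]=\frac1D\sum_{c\in T\setminus W}\ \sum_{v\in S\cap N_c}b_v^i\le\mu.\tag{3}$$

Fix $v\in S$ and apply Lemma 3.5 to $Q_v=\{v,w,w'\}$. We bound the expectation of the $i$-th term in three cases.

1. If $i\le q$ and $c_i\in A_v\cap O$, the term is at most $b_v^i$.
2. For any other $i$ with $v\in R_i$, including $i=q+1$, the term is at most $b_w^i$. By (3), its expectation is at most $\mu$.
3. If $v\notin R_i$, the term is at most $\min(b_w^i,b_{w'}^i)\cdot\mathbf 1\{w\in R_i\text{ or }w'\in R_i\}$. Lemma 3.2(a) applies by (3).

In Cases 2 and 3, the expectation is thus at most $\mu\Pr[Q_v\cap R_i\ne\emptyset]$. Summed over all $q+1$ indices, these probabilities give $\mathbb E\,u(Q_v)+1$, of which the indices in Case 1 contribute exactly $o_v$. Therefore

$$\tau^*\le\sum_{i:\,c_i\in A_v\cap O}b_v^i+\mu\big(\mathbb E\,u(Q_v)+1-o_v\big).$$

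Now sum over $v\in S$. By (2), the first terms total at most $\operatorname{cost}(O)$, so

$$|S|\,\tau^*\le\operatorname{cost}(O)+\mu\sum_{v\in S}\big(\mathbb E\,u(Q_v)+1-o_v\big).$$

On the other hand, (1) and affordability give $|S|\tau^*>\operatorname{cost}(T)=\operatorname{cost}(O)+\mu D$. Comparing the two bounds and dividing by $\mu$,

$$\sum_{v\in S}\big(\mathbb E\,u(Q_v)+1\big)>\sum_{v\in S}(o_v+d_v)=\sum_{v\in S}|A_v\cap T|.$$

So some $v,w,w'\in S$ satisfy $u(\{v,w,w'\})>\alpha-1$, where $\alpha$ is the coalition's average utility from $T$. An integer greater than $\alpha-1$ is at least $\lfloor\alpha\rfloor$. ∎

*Proof of Theorem 3.4.* Let $p_i=|S\cap R_i|/|S|$ and

$$U=\mathbb E\,u(\{w,w'\})=\sum_{i\le q}(2p_i-p_i^2).$$

(a) Let $O=T\cap W$. Denote the average in the statement by $\bar o$ and the minimum by $d$, and note that $\bar o=\sum_{i:\,c_i\in O}p_i$. If $d=0$, the claim follows from $U\ge\bar o$.

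Otherwise, put $\mu=\operatorname{cost}(T\setminus W)/(d|S|)$. Summing (2) over $T\setminus W$ gives $\mathbb E[b_w^i]\le\mu$ for all $i$. Apply Lemma 3.5 to $\{w,w'\}$ and take expectations. Use Lemma 3.2(b) and (2) for the candidates in $O$, and Lemma 3.2(a) for all other indices. This gives

$$
\begin{aligned}
\tau^*&\le\sum_{i:\,c_i\in O}\Big(\frac{\operatorname{cost}(c_i)}{|S|}+\mu\,p_i(1-p_i)\Big)+\sum_{i:\,c_i\in W\setminus O}\mu\,(2p_i-p_i^2)+\mu\\
&=\frac{\operatorname{cost}(O)}{|S|}+\mu\,(U-\bar o+1).
\end{aligned}
$$

By (1), $\tau^*>\operatorname{cost}(T)/|S|=\operatorname{cost}(O)/|S|+\mu d$. Hence $U>\bar o+d-1$.

For EJR$[2]$, apply this to the affordable set $T\cap\bigcap_{v\in S}A_v$, for which $\bar o+d$ equals its size.

(b) By (2), the common unelected candidate gives $\mathbb E[b_w^i]\le1/|S|$ for all $i$. Lemmas 3.5 and 3.2(a) then yield $\tau^*\le(U+1)/|S|$. With unit costs, (1) gives $\tau^*\ge(k+1)/n$. ∎

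Part (b) unifies the known guarantees for cohesive coalitions. Suppose that $|S|\ge\ell n/k$ and that the members of $S$ share an unelected candidate. Then two members together approve $\ell$ winners, which strengthens PJR+ [7]. Moreover, inclusion–exclusion gives

$$\frac1{|S|}\sum_{v\in S}|A_v\cap W|>\frac{\ell-1}{2}+\frac12\,\mathbb E\,|A_w\cap A_{w'}\cap W|.$$

Dropping the last term recovers Skowron's bound [17].

Since Phragmén's rule violates EJR [5], the number two in EJR$[2]$ cannot be lowered for this rule. Its order of purchases does not depend on $k$, so we also obtain a result on rankings.

**Corollary 3.6.** *For every approval profile, one can compute in polynomial time a ranking of the candidates such that, for every $k$, the top $k$ candidates form a committee satisfying EJR$[2]$, FJR$[3]$, and UJR$[3]$.*

### 3.2 Equal Shares Satisfies UJR[2]

Equal Shares satisfies EJR [15] but violates FJR [14]. We show that one additional voter closes this gap, even without cohesiveness. Like the EJR proof in [15], our argument starts from the first member of the coalition to run short of money.

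**Theorem 3.7.** *For arbitrary costs, Equal Shares satisfies UJR$[2]$, and hence FJR$[2]$.*

*Proof.* Let $T$ be affordable for $S$. Let $c_1,\dots,c_q$ be the purchases, with rates $\rho_1\le\dots\le\rho_q$, and put $\rho_0=0$ and $\rho_{q+1}=\infty$. Let $\beta_i$ be the smallest balance in $S$ after the first $i-1$ purchases.

Let $j$ be the first index with $\beta_j<\rho_j$, and let $w\in S$ have balance $\beta_j$ at that point. Define

$$W'=\{c_1,\dots,c_{j-1}\},\qquad O=T\cap W',\qquad\rho=\max(\beta_j,\rho_{j-1})>0.$$

If $O=T$, one voter suffices, so assume $O\ne T$. By the choice of $j$, for every $i<j$, each member of $S$ who approves $c_i$ paid exactly $\rho_i\le\rho$ for it.

We first claim that

$$\rho\,|N_c\cap S|\le\operatorname{cost}(c)\qquad\text{for all }c\in T\setminus O.\tag{4}$$

There are two cases.

1. Suppose $\rho=\beta_j$. After $j-1$ purchases, all members of $S$ hold at least $\rho$, while $c$ has rate at least $\rho_j>\rho$. So (4) holds strictly.
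2. Suppose $\rho=\rho_{j-1}>\beta_j$. Before purchase $j-1$, all members of $S$ held at least $\rho$. If (4) failed, $c$ would then have had rate below $\rho_{j-1}$, contradicting the choice of $c_{j-1}$.

Next, fix $v\in S$. The initial balance of $w$ equals $\beta_j$ plus her payments for $W'\cap A_w$. Bounding $\beta_j$ and each payment outside $A_v\cap O$ by $\rho$, we get

$$
\begin{aligned}
\frac kn&\le\sum_{i:\,c_i\in A_v\cap O}\rho_i+\rho\,\big(1+|(W'\cap A_w)\setminus(A_v\cap O)|\big)\\
&\le\sum_{i:\,c_i\in A_v\cap O}\rho_i+\rho\,\big(1+u(\{v,w\})-|A_v\cap O|\big).
\end{aligned}\tag{5}
$$

In Case 2, this inequality is strict because $\beta_j<\rho$.

The sum in (5) is what $v$ paid for $O$, so over all $v\in S$ these sums total at most $\operatorname{cost}(O)$. Using (4), affordability, and (5) in turn,

$$
\begin{aligned}
\rho\sum_{v\in S}|(A_v\cap T)\setminus O|&\le\operatorname{cost}(T\setminus O)\le\frac{|S|k}{n}-\operatorname{cost}(O)\\
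&\le\rho\sum_{v\in S}\big(1+u(\{v,w\})-|A_v\cap O|\big).
\end{aligned}
$$

The first inequality is strict in Case 1, and the last is strict in Case 2. Hence

$$\sum_{v\in S}\big(u(\{v,w\})+1\big)>\sum_{v\in S}|A_v\cap T|,$$

and some pair $\{v,w\}$ attains the required utility. ∎

## 4 Lower Bounds

We now show that the numbers of voters in Theorems 3.3 and 3.7 are optimal, the former within a broad class of rules. All elections in this section are committee elections.

### 4.1 No Rule Satisfies UJR[1]

**Example 4.1.** Let $n=42$ and $k=21$. A set $Z$ of nine voters approves only the candidate $z$. The other voters form eleven parties of three, and each party approves five candidates of its own.

Fix a party $P$. The coalition $Z\cup P$ has twelve members and can afford six candidates. Choosing $z$ and the five candidates of $P$ gives it average utility $(9+15)/12=2$. No member of $Z$ can have utility $2$, so UJR$[1]$ requires two winners from $P$. Doing this for every party takes $22>k$ seats.

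### 4.2 Committee Monotone Rules Independent of Losers Need Three Voters

**Theorem 4.2.** *No rule is committee monotone, is independent of losers, and satisfies UJR$[2]$.*

The proof lets the rule fill seats in three stages and deletes unelected candidates between them. The second stage forces the rule to spend seats on candidates with few supporters, and the third leaves it too few seats to catch up.

*Proof.* Suppose that such a rule exists. Let $h=5000$, and put

$$n=600h,\qquad k_0=29h,\qquad k_1=100h,\qquad k_2=172h.$$

Split the voters into a set $Z$ of $2093$ voters and the remaining set $B$. The initial election has the following candidates:

- one candidate $z$, approved exactly by $Z$;
- for each $7$-element subset of $B$, $601$ candidates approved exactly by that subset;
- for each $6$-element subset of $B$, one candidate approved exactly by that subset.

**First stage.** Let $W_0$ be the committee of size $k_0$. It gives the voters in $B$ total utility at most $7k_0=203h$. Choose $X\subseteq B$ of size $203h$ containing every voter of $B$ with positive utility. Let $Y=B\setminus X$, so that $|Y|=397h-2093$.

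Call a candidate *mixed* if it has two supporters in $X$ and five in $Y$. Call it *pure* if it has exactly six supporters, all in $Y$.

**Second stage.** Delete all candidates other than $z$, the members of $W_0$, and the mixed and pure candidates. By independence of losers, the committee of size $k_0$ is still $W_0$. By committee monotonicity, the committee $W_1$ of size $k_1$ contains it.

Let $y$ of the $71h$ additional winners be mixed. Under $W_1$, the total utility of $Y$ is at most

$$5y+6(71h-y)=426h-y.$$

Any six voters of $Y$ share a pure candidate, which they can afford because $n/k_1=6$. By UJR$[2]$, at most five voters of $Y$ have utility $0$. Thus $426h-y\ge|Y|-5$, which gives

$$y\le29h+2098.\tag{6}$$

**Third stage.** Delete all pure candidates outside $W_1$. As before, the committee $W_2$ of size $k_2$ contains $W_1$. Each of its $72h$ additional winners is either $z$ or mixed. By (6) and $h=5000$,

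$$\sum_{v\in X}|A_v\cap W_2|\le203h+2y+2\cdot72h\le405h+4196<406h-2=2(|X|-1).$$

Similarly,

$$\sum_{v\in Y}|A_v\cap W_2|\le426h+5\cdot72h=786h<794h-4194=2(|Y|-4).$$

So at least two voters of $X$ and at least five voters of $Y$ have utility at most $1$. Let $P$ consist of two such voters from $X$ and five from $Y$. The $601$ candidates approved exactly by $P$ are mixed, so none of them has been deleted.

**The violation.** Let $S=Z\cup P$, and let $T$ consist of $z$ and these $601$ candidates. Then $|S|=2100$ and $|S|k_2/n=602=|T|$, so $T$ is affordable. The average utility of $S$ from $T$ is

$$\frac{2093+7\cdot601}{2100}=3.$$

However, every member of $S$ approves at most one member of $W_2$. Hence $u_2(S)\le2$, contradicting UJR$[2]$. ∎

### 4.3 Perfect Representation Needs Unboundedly Many Voters

The next example extends the conflict between perfect representation and EJR found in [16].

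**Example 4.3.** Fix a positive integer $r$, and let $\ell=r+1$ and $k=2\ell$. The voters are $x_1,\dots,x_k$ and $y_1,\dots,y_k$. Candidate $e_i$ is approved by $x_i$ and $y_i$, and $\ell$ further candidates are approved exactly by $x_1,\dots,x_k$.

Since $y_i$ approves only $e_i$, the unique committee providing perfect representation is $\{e_1,\dots,e_k\}$. The coalition $\{x_1,\dots,x_k\}$ can afford its $\ell$ common candidates. Yet any $r$ of its members approve only $r<\ell$ winners, so the committee violates EJR$[r]$.

This committee is priceable. Thus priceability, which suffices for FPJR, implies none of the axioms of Definition 3.1 for any fixed finite $r$.

## 5 Conclusion

The collective guarantees known for Equal Shares and Phragmén's sequential rule are already delivered by two and three voters, respectively, however large the coalition and its claim. They also extend to coalitions with no cohesiveness at all. For such coalitions, two voters is optimal among all rules, and three is optimal among committee monotone rules that are independent of losers.

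We have not determined whether Phragmén's rule satisfies FJR$[2]$. Theorem 3.4(a) gives the required pair whenever the members of the coalition approve equally many elected candidates from $T$. We also do not know whether Theorem 4.2 holds without independence of losers, and our results do not decide whether EJR itself is compatible with committee monotonicity.
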